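\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\barr}{barr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{A barycentric proof of the reverse Farkas Lemma}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle described, with no constraint qualification, the reverse convex inequalities that follow from an infinite convex system in a locally convex space. We prove their theorem, in its full generality, by a short direct argument. A weak$^*$ closure is tested on finitely many points. The test produces a vector of least norm in $\R^n$, and using its coordinates as the weights of a barycenter shows that it vanishes. No calculus rule for conjugates and no duality theory for the weak$^*$ topology is needed. The same weights give the results of these authors on the case where the objective function is infinite at every feasible point.
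\end{abstract}

\noindent\textbf{Key words} Farkas Lemma; Convex infinite systems; Affine minorants; Barycenter

\noindent\textbf{Mathematics Subject Classification} Primary 90C25; Secondary 49N15; 46N10

\section{Introduction}

Let $X$ be a real Hausdorff locally convex space, and let $\Gamma(X)$ be the class of proper lower semicontinuous convex functions on $X$. Consider a system
\[
\sigma:=\{f_i(x)\le 0,\ i\in I;\ x\in C\}
\]
with solution set $A$. Here $I$ is any set, each $f_i$ belongs to $\Gamma(X)$, and $C\subset X$ is nonempty, closed and convex. The \emph{characteristic cone} of $\sigma$ \cite{DGL06} is
\[
K:=\cone\Big(\epi\delta_C^*\cup\bigcup_{i\in I}\epi f_i^*\Big)\subset X^*\times\R .
\]
Fix also $f\in\Gamma(X)$. The stable reverse Farkas Lemma of Dinh, Goberna and Volle \cite[Theorem 4.1]{DGV23} says that, if $A\cap\dom f\neq\emptyset$, then $f-x^*\ge s$ holds on $A$ exactly when $(x^*,-s)$ lies in the weak$^*$ closure of $\epi f^*+K$. It corrects and extends \cite[Lemma 4]{DGLS07}, where the condition $A\cap\dom f\neq\emptyset$ was missing; hence this condition is called the \emph{hidden assumption}. The history of such results is surveyed in \cite{DJ14}.

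The proof in \cite{DGV23} rests on two rules of conjugate calculus,
\begin{align}
\epi(g_1+g_2)^*&=\overline{\epi g_1^*+\epi g_2^*},\label{sumrule}\\
\epi\big(\sup\nolimits_m g_m\big)^*&=\overline{\co}\,\bigcup\nolimits_m\epi g_m^*,\label{suprule}
\end{align}
valid for functions of $\Gamma(X)$ whose sum, respectively supremum, is proper. Three lemmas identify three closures in turn, with one use of \eqref{suprule} and two of \eqref{sumrule}. Behind both rules is the Fenchel--Moreau theorem, which their usual proofs apply in $X$ and then again in $(X^*,w^*)$. For a related class of systems, \cite[Lemmas 5--8]{DGV25} follows the same plan, with a separation argument in $X^*\times\R$ in place of \eqref{suprule}. The acknowledgements of \cite{DGV23} announce another proof of the case $x^*=0$, in the book \cite{CHL23}. We have not seen that proof, so our comparisons do not cover it.

The proof given here dispenses with both rules, with the intermediate closures, and with the duality theory of $(X^*,w^*)$. Of the tools underlying the earlier proof it keeps only the first: a function of $\Gamma(X)$ is the supremum of its continuous affine minorants. The rest is one computation with a vector of least norm in $\R^n$, and that computation has no case distinction.

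The devices involved are classical, and what we offer is their combination. A nearest point gives a standard proof of the finite Farkas Lemma (see, e.g., \cite{Kager}). Auxiliary minimization problems are also used in \cite{PTZ26}, together with Fenchel--Rockafellar duality, for linear conic systems in Hilbert spaces. Reducing a weak$^*$ closure to $\R^n$ is the method of Helly's lemma and Goldstine's theorem \cite[Lemmas 3.3 and 3.4]{Brezis}. Finally, the small weight that we put on a feasible point is a dual form of the familiar tilting of a vertical hyperplane.

Section 2 sets up the notation and proves the two standard facts that we use. Section 3 proves the main result, Theorem \ref{main}, and its non-asymptotic version. Section 4 obtains the other two theorems of \cite{DGV23}, which concern the hidden assumption. Section 5 recovers the existence theorem for $\sigma$ and the rules \eqref{sumrule} and \eqref{suprule}.

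\section{Preliminaries}

We write $\co D$ for the convex hull of a set $D$, and $\cone D$ for the set of finite nonnegative combinations of its elements, the origin included. The indicator $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere. For an extended real-valued function $g$ we put $\dom g:=\{x:g(x)<+\infty\}$, $\epi g:=\{(x,r):r\in\R,\ g(x)\le r\}$ and $[g\le0]:=\{x:g(x)\le0\}$. If $g$ is defined on $X$, its conjugate on the topological dual $X^*$ is $g^*(u^*):=\sup_{x\in X}\{\langle u^*,x\rangle-g(x)\}$. The barrier cone of $C$ is $\barr C:=\dom\delta_C^*$. A bar denotes closure, with $X^*$ carrying the weak$^*$ topology and $X^*\times\R$ the product topology.

Throughout, \emph{a pair $(u^*,r)\in X^*\times\R$ is identified with the continuous affine function}
\[
a(x)=\langle u^*,x\rangle-r,
\]
and $u^*$ is called the slope of $a$. This identification is linear. By the definition of $g^*$, it turns $\epi g^*$ into the set of continuous affine functions $a\le g$. Since $r=-a(0)$ and $\langle u^*,x\rangle=a(x)-a(0)$, it turns the topology of $X^*\times\R$ into that of pointwise convergence on $X$.

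The first standard fact is \cite[Chapter I, Proposition 3.1]{ET}. We recall its textbook proof, which is our only use of the Hahn--Banach theorem.

\begin{lemma}\label{minorants}
If $g\in\Gamma(X)$, then $g(x)=\sup\{a(x):a\in\epi g^*\}$ for all $x\in X$. In particular, $\epi g^*\neq\emptyset$.
\end{lemma}

\begin{proof}
Given a real $\alpha<g(x)$, we look for $a\le g$ with $a(x)>\alpha$. Strict separation of $(x,\alpha)$ from $\epi g$ gives a continuous affine $b$ and a number $\tau$, necessarily nonnegative, such that $b(x)>\tau\alpha$ and $b(y)\le\tau\rho$ for all $(y,\rho)\in\epi g$. If $\tau>0$, take $a=b/\tau$. This case must occur when $x\in\dom g$, so $g$ has some continuous affine minorant $a_0$. If $\tau=0$, take $a=a_0+Nb$ with $N$ large.
\end{proof}

The second fact concerns $\R^n$ with its Euclidean norm. By compactness, a nonempty closed convex set $D\subset\R^n$ has a point $w$ of least norm. It satisfies
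\begin{equation}\label{least}
w\cdot y\ge\|w\|^2\qquad\text{for all }y\in D,
\end{equation}
because $\theta\mapsto\|w+\theta(y-w)\|^2$ attains its minimum over $[0,1]$ at $0$, and so has a nonnegative derivative there.

\section{The reverse Farkas Lemma}

From now on,
\[
E:=\epi f^*+K,\qquad h:=f+\delta_A .
\]
Thus $E$ is a nonempty convex set of affine functions. It inherits from $\epi f^*$ the property
\begin{equation}\label{lower}
e-c\in E\qquad\text{for every }e\in E\text{ and every constant }c\ge0 .
\end{equation}

\begin{lemma}\label{envelope}
For all $x\in X$, $\ \sup_{e\in E}e(x)=h(x)$.
\end{lemma}

\begin{proof}
If $x\in A$, every generator of $K$ is nonpositive at $x$. If $x\notin A$, one of the functions $\delta_C,f_i$ is positive at $x$, and by Lemma \ref{minorants} so is some generator of $K$. As $K$ is a cone, $\sup_{k\in K}k(x)=\delta_A(x)$. Add to this the formula of Lemma \ref{minorants} for $f$.
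\end{proof}

\begin{theorem}[Stable reverse Farkas Lemma {\cite[Theorem 4.1]{DGV23}}]\label{main}
Let $A\cap\dom f\neq\emptyset$ and $(x^*,s)\in X^*\times\R$. The following are equivalent:\newline
$\mathrm{(i)}$ $f(x)-\langle x^*,x\rangle\ge s$ for every solution $x$ of $\sigma$.\newline
$\mathrm{(ii)}$ $(x^*,-s)\in\overline{\epi f^*+K}$.
\end{theorem}

\begin{proof}
Put $\ell(x):=\langle x^*,x\rangle+s$. Then (i) reads $\ell\le h$ and (ii) reads $\ell\in\overline E$.

$[\mathrm{(ii)}\Longrightarrow\mathrm{(i)}]$ The members of $E$ lie below $h$, and so do their pointwise limits.

$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ Take any $x_1,\dots,x_n\in X$, and let $w$ be the point of least norm in the closure of the convex set
\begin{equation}\label{test}
\big\{\big((\ell-e)(x_1),\dots,(\ell-e)(x_n)\big):e\in E\big\}\subset\R^n .
\end{equation}
By the definition of pointwise convergence, we have to show that $w=0$. By \eqref{least},
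\begin{equation}\label{weights}
\sum_{j=1}^n w_j(\ell-e)(x_j)\ge\|w\|^2\qquad\text{for all }e\in E .
\end{equation}
Replacing $e$ by $e-c$ and letting $c\to+\infty$, we see that $t:=\sum_j w_j\ge0$. So, for $x_0\in A\cap\dom f$ and $\varepsilon>0$, we can form the barycenter
\[
z:=\frac{\varepsilon x_0+\sum_j w_jx_j}{\varepsilon+t}.
\]
Affine functions preserve barycenters, whatever the signs of the weights. Hence \eqref{weights} and $e(x_0)\le f(x_0)$ give
\[
(\varepsilon+t)(\ell-e)(z)\ \ge\ \|w\|^2-\varepsilon\big(f(x_0)-\ell(x_0)\big)\qquad\text{for all }e\in E .
\]
By Lemma \ref{envelope} and (i), the infimum over $e$ of the left-hand side is $(\varepsilon+t)(\ell(z)-h(z))\le0$. Thus $\|w\|^2\le\varepsilon(f(x_0)-\ell(x_0))$ for every $\varepsilon>0$, and $w=0$.
\end{proof}

\begin{remark}\upshape
The hidden assumption serves only to supply the point $x_0$, which makes the total weight positive at an arbitrarily small cost. It cannot be omitted \cite[Example 3.1]{DGV23}.
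\end{remark}

\begin{remark}\upshape
Lemma \ref{minorants} only replaces each convex datum by affine ones. It is trivial when $C=X$ and $f,f_i$ are continuous and affine. In that case the argument above proves the classical Farkas Lemma for infinite linear systems with no appeal to the Hahn--Banach theorem. For general data some form of the lemma is unavoidable: Theorem \ref{main} with $C=\{x_0\}$, $f_i\equiv0$ and $\ell\equiv f(x_0)$ gives it back at each $x_0\in\dom f$.
\end{remark}

When $E$ is closed, multipliers are obtained by writing out the relation $\ell\in E$. We use the convention $0\times(+\infty)=0$. If $I\neq\emptyset$, the sets $J$ below can be taken nonempty by adding a zero multiplier.

\begin{theorem}[Non-asymptotic version {\cite[Theorem 4.2]{DGV23}}]\label{exact}
Let $A\cap\dom f\neq\emptyset$, let $\epi f^*+K$ be weak$^*$ closed, and let $(x^*,s)\in X^*\times\R$. The following are equivalent:\newline
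$\mathrm{(i)}$ $f(x)-\langle x^*,x\rangle\ge s$ for every solution $x$ of $\sigma$.\newline
$\mathrm{(ii)}$ There are a finite $J\subset I$, numbers $\lambda_j\ge0$ and slopes $u_j^*\in\dom f_j^*$ $(j\in J)$, $u^*\in\dom f^*$ and $v^*\in\barr C$ with
\[
x^*=u^*+v^*+\sum_{j\in J}\lambda_ju_j^*,\qquad
f^*(u^*)+\delta_C^*(v^*)+\sum_{j\in J}\lambda_jf_j^*(u_j^*)\le-s .
\]
$\mathrm{(iii)}$ There are a finite $J\subset I$ and numbers $\lambda_j\ge0$ $(j\in J)$ with
\[
f(x)-\langle x^*,x\rangle+\sum_{j\in J}\lambda_jf_j(x)\ge s\qquad\text{for all }x\in C .
\]
\end{theorem}

\begin{proof}
This routine deduction is the same as in \cite{DGV23}.

$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ Theorem \ref{main} gives $(x^*,-s)\in E$. Since $\epi\delta_C^*$ is a convex cone, $(x^*,-s)=a+b+\sum_{j\in J}\lambda_ja_j$ with $J$ finite, $\lambda_j\ge0$, $a\in\epi f^*$, $b\in\epi\delta_C^*$ and $a_j\in\epi f_j^*$. The two components of this equality yield (ii).

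$[\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}]$ For $x\in C$, add the inequalities $f(x)\ge\langle u^*,x\rangle-f^*(u^*)$, $\ 0\ge\langle v^*,x\rangle-\delta_C^*(v^*)$ and $\lambda_jf_j(x)\ge\lambda_j(\langle u_j^*,x\rangle-f_j^*(u_j^*))$, $j\in J$.

$[\mathrm{(iii)}\Longrightarrow\mathrm{(i)}]$ The sum over $J$ is nonpositive on $A$.
\end{proof}

\section{The hidden assumption revisited}

The set of slopes of the members of $E$ is
\[
P:=\dom f^*+\cone\Big(\bigcup_{i\in I}\dom f_i^*\Big)+\barr C ,
\]
so that $\overline E\subset\overline P\times\R$. If the hidden assumption fails, the weights of Section 3 add up to zero, and they define a direction instead of a barycenter. The dichotomy $t>0$, $t=0$ in the next proof corresponds to the one between non-vertical and vertical hyperplanes in the proof of \cite[Theorem 4.3]{DGV23}.

\begin{lemma}\label{direction}
Let $A\cap\dom f=\emptyset$ and $\ell=(x^*,r)\notin\overline E$. Then some $d\in X$ satisfies
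\begin{equation}\label{dir}
\sup_{u^*\in P}\langle u^*,d\rangle<\langle x^*,d\rangle .
\end{equation}
\end{lemma}

\begin{proof}
As $\ell\notin\overline E$, we can choose $x_1,\dots,x_n$ so that the point $w$ of least norm in the closure of \eqref{test} is nonzero. Inequality \eqref{weights} and $t=\sum_jw_j\ge0$ still hold, since they came from \eqref{least} and \eqref{lower} alone. Put $d:=\sum_jw_jx_j$. If $t>0$, then \eqref{weights} gives $e(d/t)\le\ell(d/t)$ for all $e\in E$, which contradicts Lemma \ref{envelope} because $h\equiv+\infty$. So $t=0$, the constant terms in \eqref{weights} cancel, and $\langle x^*-u^*,d\rangle\ge\|w\|^2>0$ for all $u^*\in P$.
\end{proof}

\begin{theorem}[Dual form of the hidden assumption {\cite[Theorem 4.3]{DGV23}}]\label{hidden}
One has $A\cap\dom f=\emptyset$ if and only if $\overline{\epi f^*+K}=\overline P\times\R$.
\end{theorem}

\begin{proof}
Let $A\cap\dom f=\emptyset$. If $(x^*,r)\notin\overline E$, then $x^*\notin\overline P$ by \eqref{dir}. Hence the inclusion $\overline E\subset\overline P\times\R$ is an equality. Conversely, assume this equality and pick $e\in E$. For every real $c$ we have $e+c\in\overline E$, and therefore $e+c\le h$. Thus $h\equiv+\infty$.
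\end{proof}

It remains to express \eqref{dir} through the data. The recession cone of a nonempty closed convex set $S$ is $S^\infty:=\{d:S+\R_+d\subset S\}$, and the recession function of $g\in\Gamma(X)$ is defined by $\epi g^\infty=(\epi g)^\infty$. If $S$ is the solution set of a family of affine inequalities, then $S^\infty$ is the solution set of their homogeneous parts. Lemma \ref{minorants} describes $\epi g$ by such a family, whence
\begin{equation}\label{rec}
g^\infty(d)=\sup_{u^*\in\dom g^*}\langle u^*,d\rangle .
\end{equation}
Applying this to each $f_i$ and to $\delta_C$, whose recession function is $\delta_{C^\infty}$, we find that
\[
R:=C^\infty\cap\bigcap_{i\in I}[f_i^\infty\le0]
\]
is the set of vectors at which the slopes of all members of $K$ are nonpositive. These slopes form a cone, so \eqref{rec} for $f$ gives
\begin{equation}\label{slopes}
\sup_{u^*\in P}\langle u^*,d\rangle=f^\infty(d)+\delta_R(d).
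\end{equation}

\begin{theorem}[Failure of the hidden assumption {\cite[Theorem 4.4]{DGV23}}]\label{failure}
Let $A\cap\dom f=\emptyset$ and $x^*\in X^*$. The following are equivalent:\newline
$\mathrm{(i)}$ $\epi(f+\delta_A)^*$ and $\overline{\epi f^*+K}$ have different intersections with $\{x^*\}\times\R$.\newline
$\mathrm{(ii)}$ $\{x^*\}\times\R$ is not contained in $\overline{\epi f^*+K}$.\newline
$\mathrm{(iii)}$ $x^*\notin\overline P$.\newline
$\mathrm{(iv)}$ $f^\infty(d)<\langle x^*,d\rangle$ for some $d\in R$.\newline
When $A\neq\emptyset$, they are also equivalent to:\newline
$\mathrm{(v)}$ $f^\infty(d)<\langle x^*,d\rangle$ for some $d\in A^\infty$.
\end{theorem}

\begin{proof}
Every affine function lies below $h\equiv+\infty$, so (i) and (ii) say the same thing. By \eqref{slopes}, (iv) means that \eqref{dir} holds for some $d$. Therefore (ii) implies (iv) by Lemma \ref{direction}, and (iv) implies (iii). Next, (iii) implies (ii) because $\overline E\subset\overline P\times\R$. Finally, the proof of Lemma \ref{envelope} shows that $A=\bigcap_{k\in K}[k\le0]$, so $A^\infty=R$ when $A\neq\emptyset$.
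\end{proof}

\section{Applications}

The choice $f\equiv0$ gives a known consistency test for $\sigma$.

\begin{corollary}[Existence theorem {\cite[Theorem 3.1]{DGL06}}]
The system $\sigma$ has a solution if and only if $(0,-1)\notin\overline K$.
\end{corollary}

\begin{proof}
For $f\equiv0$ we have $\epi f^*=\{0\}\times\R_+\subset K$, so $E=K$. The pair $(0,-1)$ is the constant function $1$. If $A\neq\emptyset$, this function does not lie below $\delta_A$, so it is not in $\overline K$. If $A=\emptyset$, it is in $\overline K$ by Theorem \ref{hidden}, since $0\in P$.
\end{proof}

The two rules that the earlier proof takes as its starting point come out of the same barycenter computation.

\begin{proposition}[The sum and supremum rules]
Formulas \eqref{sumrule} and \eqref{suprule} hold for functions of $\Gamma(X)$ whose sum, respectively supremum, is proper.
\end{proposition}

\begin{proof}
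With $h(x_0)$ written for $f(x_0)$, the proof of Theorem \ref{main} shows that $\overline E=\epi h^*$ for any nonempty convex $E\subset X^*\times\R$ that satisfies \eqref{lower} and whose pointwise supremum $h$ is finite at some point $x_0$. Take $E=\epi g_1^*+\epi g_2^*$, and then $E=\co\bigcup_m\epi g_m^*$. By Lemma \ref{minorants}, the pointwise suprema are $g_1+g_2$ and $\sup_mg_m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, New York, 2011.

\bibitem{CHL23} R. Correa, A. Hantoute, M. A. L\'opez, \emph{Fundamentals of Convex Analysis and Optimization: A Supremum Function Approach}, Springer, Cham, 2023.

\bibitem{DGL06} N. Dinh, M. A. Goberna, M. A. L\'opez, From linear to convex systems: consistency, Farkas' lemma and applications, \emph{J. Convex Anal.} 13 (2006), 113--133.

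\bibitem{DGLS07} N. Dinh, M. A. Goberna, M. A. L\'opez, T. Q. Son, New Farkas-type constraint qualifications in convex infinite programming, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007), 580--597.

\bibitem{DGV23} N. Dinh, M. A. Goberna, M. Volle, Around a Farkas type Lemma, arXiv:2305.18749 (2023).

\bibitem{DGV25} N. Dinh, M. A. Goberna, M. Volle, Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226 (2025).

\bibitem{DJ14} N. Dinh, V. Jeyakumar, Farkas' lemma: three decades of generalizations for mathematical optimization, \emph{TOP} 22 (2014), 1--22.

\bibitem{ET} I. Ekeland, R. Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, Amsterdam, 1976.

\bibitem{Kager} W. Kager, A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678 (2022).

\bibitem{PTZ26} C. Pouchol, E. Tr\'elat, C. Zhang, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel--Rockafellar duality, arXiv:2603.11859 (2026).

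\end{thebibliography}

\end{document}
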